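\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LOCAL}{\mathcal{LOCAL}}
\newcommand{\CONGEST}{\mathcal{CONGEST}}

\begin{document}
\title{Distributed Edge Coloring with $\Delta+O(1)$ Colors in $O(\log^* n)$ Rounds
in Graphs of Bounded Neighborhood Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study edge coloring in the deterministic $\LOCAL$ model. An edge coloring is a schedule in which every two neighbors exchange backups and no vertex takes part in two exchanges at once. By Vizing's theorem $\Delta+1$ colors suffice, but computing even a $(2\Delta-2)$-edge-coloring takes $\Omega(\log_\Delta n)$ rounds on trees. Barenboim and Oren found that backup placement is easier in graphs of bounded neighborhood independence than in trees. We prove that the same holds for nearly optimal edge coloring. For every constant $\beta$ there is a constant $C_\beta$ such that all graphs of neighborhood independence at most $\beta$ can be edge-colored with $\Delta+C_\beta$ colors in $O(\log^* n)$ rounds. The constant in the running time depends only on $\beta$, and the degree $\Delta$ is arbitrary. The result covers claw-free graphs, unit disk graphs, and line graphs of hypergraphs of bounded rank.

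Known lower bounds show that the running time is optimal as a function of $n$, and that the additive term must grow with $\beta$. One of our tools also gives a deterministic $O(\Delta)$-edge-coloring of arbitrary graphs in $O(\log^* n)$ rounds.
\end{abstract}

\section{Introduction}

In the backup placement problem \cite{HKPR}, every vertex of a network $G=(V,E)$ stores a copy of its data at a neighbor, and no vertex should receive many copies. We consider the task of scheduling backups over \emph{all} links. Every two neighbors must exchange their data, and a vertex can handle one exchange per time slot. Such a schedule is a proper edge coloring, with one color per slot. If $\Delta$ is the maximum degree, then $\Delta$ slots are necessary and $\Delta+1$ are sufficient \cite{Viz}.

Two examples show how the difficulty depends on the topology. In a clique, a single vertex can learn the graph and compute an optimal schedule. In a tree, $\Delta$ colors suffice, and yet every deterministic algorithm that uses at most $2\Delta-2$ colors needs $\Omega(\log_\Delta n)$ rounds \cite{CHLPU}.

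Barenboim and Oren \cite{BO} discovered a reversal of this kind for backup placement, in a family far larger than cliques. The \emph{neighborhood independence} of a graph is the largest size of an independent set in the neighborhood of a vertex. It is bounded in unit disk graphs, in claw-free graphs, and in line graphs of hypergraphs of bounded rank. They showed that in all such graphs a constant-factor approximation of backup placement takes $O(1)$ rounds, while in unoriented trees it does not. Their algorithm uses one edge per vertex and may lose a constant factor. This leaves open how far the advantage of dense graphs extends. Does it survive when all edges must be handled and almost nothing may be lost?

We prove that it does. Our main result is the following (Theorem~\ref{thm:main}).

\begin{quote}\em
For every $\beta$ there is a constant $C_\beta$ such that graphs of neighborhood independence at most $\beta$ can be edge-colored with $\Delta+C_\beta$ colors in $O(\log^* n)$ deterministic $\LOCAL$ rounds. The hidden constant depends only on $\beta$.
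\end{quote}

These graphs may grow exponentially, as the line graph of a regular tree does. We know of no earlier deterministic $o(\log n)$-round algorithm with $\Delta+O(1)$ colors even for claw-free graphs. The theorem has two further consequences. Borel graphs of neighborhood independence at most $\beta$ have Borel chromatic index at most $\Delta+C_\beta$, whereas acyclic Borel graphs can require $2\Delta-1$ colors \cite{Marks}. Also, if the network is regular, every vertex can place $j$ backups with maximum load at most $j+C_\beta$, where $j$ is the optimum.

Table~\ref{tab} compares our result with earlier work. In general graphs, $2\Delta-1$ colors can be achieved in $O(\Delta+\log^*n)$ rounds \cite{PR} and in $O(\log^{12}\Delta+\log^*n)$ rounds \cite{BBKO}. Vizing's bound can be achieved in $\mathrm{poly}(\Delta,\log n)$ rounds \cite{Ber22,Chr,BD1}; see \cite{BNN,BBN} for recent work on the $\CONGEST$ model and on bipartite graphs. With randomization, $(1+\eps)\Delta$ colors can be achieved in $O(\log^*n)$ rounds once $\Delta\ge\log^{1+\Omega(1)}n$ \cite{EPS}. The closest result is due to Bernshteyn and Dhawan \cite{BD2}, who obtain $\Delta+1$ colors in $O(\log^*n)$ rounds when the sizes of balls are bounded by a fixed subexponential function. That hypothesis bounds the degree, and it excludes line graphs of regular trees.

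\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Topology & Colors & Rounds & Reference\\ \hline
General graphs & $2\Delta-1$ & $O(\log^{12}\Delta+\log^*n)$ & \cite{BBKO}\\
General graphs & $\Delta+1$ & $\mathrm{poly}(\Delta)\cdot\tilde O(\log^5 n)$ & \cite{BD1}\\
Trees & $2\Delta-2$ & $\Omega(\log_\Delta n)$ & \cite{CHLPU}\\
Constant arboricity & $\Delta+O(1)$ & $O(\log n)$ & \cite{BEM}\\
Constant degree, subexponential growth & $\Delta+1$ & $O(\log^*n)$ & \cite{BD2}\\ \hline
Constant neighborhood independence & $\Delta+O(1)$ & $O(\log^*n)$ & \textbf{This paper}\\
General graphs & $O(\Delta)$ & $O(\log^*n)$ & \textbf{This paper}\\ \hline
\end{tabular}
\caption{Deterministic distributed edge coloring.}\label{tab}
\end{table}

Our main algorithm uses large messages and exhaustive local computation, and its constants are large. We do not reach $\Delta+1$ colors.

\subsection{Our Techniques}

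We first cover almost all edges at every vertex by clusters of constant radius, so that each vertex lies in $O(1)$ clusters. The clusters play the role of the cliques in a graph of bounded diversity \cite{BEM}. To find them, we extract well-connected sets from the neighborhoods by dependent random choice, as in proofs of the Balog--Szemer\'edi--Gowers theorem \cite{FS}. The overlap graph of these sets has bounded growth even when $G$ does not, so the algorithm of Schneider and Wattenhofer \cite{SW} applies to it.

Every vertex then divides the colors among its clusters, and the clusters work simultaneously. The division is read from a fixed pseudorandom table, indexed by a label of the vertex. We compute labels from a range of size $O(\Delta)$ that are distinct inside each cluster. There are then only $2^{O(\Delta)}$ possible sets of labels, and so only $O(1)$ colors behave atypically on any one of them. With $\mathrm{poly}(\Delta)$ labels the same argument would lose $O(\log\Delta)$ colors. Our labeling procedure combines Linial's iterated color reduction \cite{Lin} with the majority idea of Upfal and Wigderson \cite{UW}. Expanders of the kind it needs were also used for vertex coloring in \cite{FK}.

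The main difficulty is to color a dense cluster in which each vertex has only $O(1)$ more colors than edges. We want to finish with Vizing's theorem, which requires many vertices to share a palette. We therefore reserve small common palettes and force each vertex to use up all but $O(1)$ of its other colors. This takes two stages at different scales, in the spirit of iterative absorption \cite{BKLO}. Each stage uses short alternating paths, as in work on edge coloring of dense graphs \cite{PeR}.

\subsection{Model and Notation}

In the $\LOCAL$ model, vertices have distinct $O(\log n)$-bit IDs and exchange messages of arbitrary size in synchronous rounds. In the $\CONGEST$ model, messages have $O(\log n)$ bits. Vertices know $\beta$, the range of the IDs, and $\Delta$, which may be any upper bound on the degrees. Graphs are simple. We write $N(v)$ for the set of neighbors of $v$ in $G$, $d_H(v)$ for its degree in a subgraph $H$, and $e_H(Y)$ for the number of edges of $H$ inside a set $Y$. The expression $x\pm y$ denotes a number in $[x-y,x+y]$. Whenever we prove that a table exists, all vertices find the lexicographically first such table without communication.

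\section{Label Reduction in General Graphs}\label{sec:labels}

We are given \emph{items} with distinct $O(\log n)$-bit IDs, and \emph{groups} of items. Each item is in at most $k$ groups, where $k$ is a constant, and each group has at most $D$ items. An item can communicate with its groups in $O(1)$ rounds. A labeling is \emph{proper} if the items of each group have distinct labels.

Suppose that we have a proper labeling with range $[N]$, where $N\ge D$. Put $h=\lceil\log_2(N/D)\rceil+3$. Every label $x$ has a fixed list $\Lambda(x)$ of $(k+1)h$ new labels. Each group approves $kh$ entries from the list of each of its items, and never approves an entry for two items. Each item then takes an entry approved by all of its groups. The next lemma supplies the lists.

\begin{lemma}\label{lem:lists}
There are lists $\Lambda(x)\subseteq[(k+1)h]\times[2^{k+2}D]$ of size $(k+1)h$, for $x\in[N]$, such that the union of any $s\le D$ of them has size at least $khs$.
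\end{lemma}
\begin{proof}
For each $x$ and each first coordinate, choose the second coordinate independently and uniformly. Fix $s$ labels and expose their $(k+1)hs$ entries one by one. Each entry repeats an earlier one with conditional probability at most $s/(2^{k+2}D)$. The probability of at least $hs$ repetitions is therefore at most
\[
2^{(k+1)hs}\Big(\frac{s}{2^{k+2}D}\Big)^{hs}=\Big(\frac{s}{2D}\Big)^{hs}.
\]
There are at most $(eN/s)^s$ sets of $s$ labels. The total failure probability is at most $\sum_{s\ge1}(e2^{-h}N/D)^s\le\sum_{s\ge1}(e/8)^s<1$.
\end{proof}

\begin{theorem}\label{thm:labels}
A proper labeling with range $[\lambda_kD]$ can be computed deterministically in $O(\log^*n)$ rounds, where $\lambda_k$ depends only on $k$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lists} and Hall's theorem, each group can choose its approvals as required. It rejects $h$ entries from the list of each item, so the groups of an item together reject at most $kh$ of its $(k+1)h$ entries. Hence every item gets a new label, and the new labeling is proper. One iteration takes $O(1)$ rounds and replaces the ratio $N/D$ by at most $(k+1)2^{k+2}(\log_2(N/D)+4)$. Starting from the IDs, $O(\log^*n)$ iterations reduce this ratio to a constant.
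\end{proof}

Now let the items be the edges of a graph, and let the edges at each vertex form a group. Then $k=2$, and the approvals for an edge can be sent as a vector of $3h=O(\log n)$ bits.

\begin{corollary}\label{cor:linear}
Every graph can be edge-colored with $\lambda_2\Delta=O(\Delta)$ colors in $O(\log^*n)$ deterministic $\CONGEST$ rounds.
\end{corollary}

\section{Clusters and Cores in Dense Graphs}\label{sec:clusters}

From now on $G$ has neighborhood independence at most $\beta$. We use the theorem of Schneider and Wattenhofer \cite{SW}: for every function $f$, a maximal independent set can be computed deterministically in $O(\log^*n)$ rounds in graphs in which, for all $r$, every ball of radius $r$ has independence number at most $f(r)$. The hidden constant depends only on $f$. We also need a counting fact.

\begin{lemma}\label{lem:overlap}
Let $u\ge1$ and $s\ge2u/\sigma$. Among $s$ sets of size at least $\sigma\Delta$ in a universe of size at most $u\Delta$, some two share at least $\Delta/s^2$ elements.
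\end{lemma}
\begin{proof}
Otherwise their union has size at least $s\sigma\Delta-\binom s2\Delta/s^2>u\Delta$.
\end{proof}

Let $w_\ell(x,y)$ be the number of walks of length $\ell$ from $x$ to $y$, divided by $\Delta^\ell$. Thus $\sum_yw_\ell(x,y)\le1$. For a set $T$ of at most $\Delta$ vertices, define
\[
w_\ell(T,y)=\sum_{x\in T}w_\ell(x,y),\qquad U_\ell(T,a)=\{y:w_\ell(T,y)\ge a\}.
\]
If $I$ is an independent set and $\ell\ge1$, then $\sum_{y\in I}w_\ell(T,y)=\sum_zw_{\ell-1}(T,z)|N(z)\cap I|/\Delta\le\beta$. So, for $\ell\ge1$,
\begin{equation}\label{eq:heavy}
U_\ell(T,a)\text{ has at most }\Delta/a\text{ vertices and independence number at most }\beta/a.
\end{equation}
Call $T$ \emph{$\delta$-tight} if $\delta\Delta\le|T|\le\Delta$ and $w_4(x,y)\ge\delta/\Delta$ for all $x,y\in T$.

\begin{lemma}\label{lem:tight}
Let $0<\eta<1$, $\Delta\ge2\beta/\eta$ and $\delta=(\eta/2\beta)^5/200$. Every $W\subseteq N(v)$ with $|W|\ge\eta\Delta$ contains a $\delta$-tight set.
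\end{lemma}
\begin{proof}
Put $d=\eta\Delta/(2\beta)\ge1$. The graph $G[W]$ has chromatic number at least $|W|/\beta\ge2d$, so some $W'\subseteq W$ induces a graph of minimum degree at least $2d-1\ge d$. Call an ordered pair of vertices of $W'$ \emph{bad} if it has fewer than $p=d^2/(10\Delta)$ common neighbors in $W'$. For a uniformly random $z\in W'$, the expected number of bad pairs in $Y=N(z)\cap W'$ is at most $|W'|p\le d^2/10$. Fix $z$ with at most this many bad pairs, and note that $|Y|\ge d$.

Let $T$ consist of the vertices of $Y$ that form a bad pair with at most $|Y|/4$ vertices of $Y$. Then $|T|\ge|Y|/2\ge\delta\Delta$. For $x,x'\in T$, at least $d/2$ vertices $y\in Y$ form a bad pair with neither of them. Each such $y$ is the middle vertex of at least $p^2$ walks of length four from $x$ to $x'$. Hence $w_4(x,x')\ge dp^2/(2\Delta^4)=\delta/\Delta$.
\end{proof}

The clusters are built as follows. Every vertex $v$ removes $\delta$-tight sets from $N(v)$ until fewer than $\eta\Delta$ neighbors remain. It \emph{owns} these sets, of which there are at most $1/\delta$. Put $s=\lceil2/\delta^2\rceil$. Let $\Gamma$ be the graph whose nodes are the owned sets, where equal sets with different owners are different nodes. Two nodes are adjacent if they share at least $\Delta/s^2$ vertices. We compute a maximal independent set of $\Gamma$. Each of its members $T$ defines a \emph{cluster}, which consists of the vertices and the owners of $T$ and of all neighbors of $T$ in $\Gamma$. The owner of $T$ is the \emph{leader} of this cluster.

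\begin{lemma}\label{lem:cover}
Let $0<\eta<1$ be a constant and $\Delta\ge2\beta/\eta$. The construction takes $O(\log^*n)$ rounds, and there is an integer $\kappa=\kappa(\beta,\eta)$ with the following properties.
\begin{enumerate}
\item Each cluster has at most $\kappa\Delta$ vertices and independence number at most $\kappa$, and lies within distance $3$ of its leader.
\item Each vertex is in at most $\kappa$ clusters.
\item Each vertex has at most $\eta\Delta$ neighbors with which it shares no cluster.
\end{enumerate}
\end{lemma}
\begin{proof}
All tight sets containing a vertex $x$ lie in $\{y:w_4(x,y)\ge\delta/\Delta\}$, which has size at most $\Delta/\delta$. By Lemma~\ref{lem:overlap}, fewer than $s$ members of any independent set of $\Gamma$ contain $x$.

Put $a=\delta/s^2$. We claim that a node within distance $r$ of $T$ in $\Gamma$ is a subset of $U_{4r}(T,a^r)$. This holds for $r=0$. If $T'\subseteq U_{4r}(T,a^r)$ and $T''$ is equal or adjacent to $T'$, then every $y\in T''$ satisfies
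\[
w_{4r+4}(T,y)\ge\sum_{x\in T'\cap T''}w_{4r}(T,x)\,w_4(x,y)\ge\frac{\Delta}{s^2}\cdot a^r\cdot\frac\delta\Delta=a^{r+1}.
\]
This proves the claim. Together with \eqref{eq:heavy} and the first paragraph, it shows that a ball of radius $r$ in $\Gamma$ has independence number at most $f(r)=s/(\delta a^r)$. Owners of adjacent nodes are within distance $2$ in $G$. They can therefore run the algorithm of \cite{SW} on $\Gamma$ in $O(\log^*n)$ rounds. It also follows that each cluster lies within distance $3$ of its leader.

The sets that form the cluster of $T$ lie in $U_4(T,a)$, and so their owners lie in $U_5(T,\delta a)$. Now \eqref{eq:heavy} gives the first property. The nodes that contain $x$ or are owned by $x$ are dominated in $\Gamma$ by at most $s+1/\delta$ nodes. If the cluster of $T$ contains $x$, then $T$ is within distance $2$ of one of them. Hence $x$ is in at most $(s+1/\delta)f(2)$ clusters. Finally, every owned set lies in a cluster together with its owner, which gives the third property.
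\end{proof}

We also need edge-disjoint subgraphs whose density depends only on $\beta$. A subgraph $H$ of $G$ is \emph{$(\gamma,\eta)$-rich} if it has at most $\Delta/\gamma$ vertices, its minimum degree is at least $\gamma\Delta$, and
\[
e_H(Y)\ge\gamma|Y|^2-\eta\Delta^2\qquad\text{for all }Y\subseteq V(H).
\]
This property is preserved when $\gamma$ decreases or $\eta$ increases.

\begin{lemma}\label{lem:cores}
There are $k$ and $\gamma>0$, depending only on $\beta$, such that the following holds for every $\eps>0$ and all sufficiently large $\Delta$. In $O(\log^*n)$ rounds we can compute edge-disjoint $(\gamma,\eps)$-rich subgraphs, called \emph{cores}, each within distance $3$ of a leader. Every vertex is in at most $k$ cores, and every vertex of degree at least $\Delta/2$ is in at least one.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cover} with $\eta=1/4$. Put $k=\kappa(\beta,1/4)$ and $\gamma=1/(200k^5)$. For a nonempty set $\mathcal S$ of clusters, let $E_{\mathcal S}$ consist of the edges for which $\mathcal S$ is exactly the set of clusters containing both endpoints. Let $n_{\mathcal S}$ be the number of vertices incident to $E_{\mathcal S}$.

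We distribute each nonempty $E_{\mathcal S}$ among the clusters of $\mathcal S$. We require that, inside every vertex set $Y$, each of these clusters receives at least a $1/k$ fraction of the edges of $E_{\mathcal S}$, up to an error of $n_{\mathcal S}\Delta^{2/3}$. There are at most $k2^{n_{\mathcal S}}$ requirements. By Hoeffding's inequality, a uniformly random distribution violates each with probability at most $\exp(-2n_{\mathcal S}\Delta^{1/3})$. So a valid distribution exists, and the leader of smallest ID in $\mathcal S$ selects one.

Let $H_Q$ be the graph of edges received by a cluster $Q$. A vertex is incident to $E_{\mathcal S}$ for at most $2^k$ sets $\mathcal S$, so the errors for $Q$ sum to $O(\Delta^{5/3})$. Tur\'an's theorem gives $e_G(Y)\ge|Y|^2/(2k)-|Y|/2$ for $Y\subseteq Q$. Hence
\begin{equation}\label{eq:dense}
e_{H_Q}(Y)\ge|Y|^2/(2k^2)-O(\Delta^{5/3}).
\end{equation}
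Repeatedly delete from $H_Q$ a vertex of degree less than $\gamma\Delta$. The remaining graph, if nonempty, is $(\gamma,\eps)$-rich, and we declare it a core. The deleted vertices span at most $\gamma k\Delta^2$ edges, so by \eqref{eq:dense} there are at most $\Delta/(8k)$ of them.

A vertex of degree at least $\Delta/2$ in $G$ has degree at least $\Delta/(4k)$ in some $H_Q$. It keeps at least $\Delta/(8k)\ge\gamma\Delta$ neighbors there, and so is never deleted.
\end{proof}

\section{Edge Coloring with Slack in a Single Cluster}\label{sec:slices}

In this section we define how a vertex divides the palette. Fix constants $\nu\in(0,1)$ and $\lambda\ge1$, an integer $q\ge10/\nu$, and $0<\eps\le\nu/(20q^2)$. Here and in Section~\ref{sec:fill}, $\Delta$ is sufficiently large in terms of all constants.

The palette has $P$ colors, where $\Delta\le P\le2\Delta$ and $q^2$ divides $P$. We write the colors as triples $(r,z,i)\in[P/q^2]\times\Z_q\times[q]$. The $q^2$ colors with a given $r$ form a \emph{row}, and the $q$ colors with a given $(r,z)$ form a \emph{packet}. A fixed set of at least half of the rows is designated as \emph{main}. We denote the number of main colors by $qm$, so that $\Delta/2\le qm\le2\Delta$.

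Every vertex $v$ has a label $\varphi(v)\in[\lambda\Delta]$. A \emph{table} $\xi$ assigns an element of $\Z_q$ to each pair of a label and a row. For $J\subseteq\Z_q$, define the \emph{slice}
\[
S(v,J)=\{(r,z,i):z+\xi(\varphi(v),r)\in J\},
\]
and let $M(v,J)$ be the set of its main colors. Disjoint sets $J$ give disjoint slices at $v$. Also $|S(v,J)|=|J|P/q$ and $|M(v,J)|=|J|m$.

\begin{lemma}\label{lem:table}
For every constant $K\ge q^2\lceil q\lambda^2/\eps^2\rceil$ there is a table with the following properties.
\begin{enumerate}
\item[(T1)] If $\varphi(u)\ne\varphi(v)$, then $|M(u,J)\cap M(v,J')|\ge(1-\eps)|J||J'|m/q$ for all $J,J'\subseteq\Z_q$.
\item[(T2)] Let $U$ be any set of vertices with distinct labels, and let $J_u\subseteq\Z_q$ for $u\in U$ be arbitrary. All but at most $K$ colors lie in $S(u,J_u)$ for $\sum_{u\in U}|J_u|/q\pm\eps\Delta$ vertices $u\in U$.
\end{enumerate}
\end{lemma}
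\begin{proof}
Choose the entries independently and uniformly. It suffices to prove (T1) for singletons $J,J'$. Each main row then contributes a common packet with probability $1/q$, independently. The failure probability is $e^{-\Omega(\Delta)}$ for each of the $O(\Delta^2)$ choices of labels and singletons.

For (T2), fix one of the at most $2^{q\lambda\Delta}$ assignments of sets to labels, where absent labels get the empty set. Call a row bad if one of its packets violates the estimate. By Hoeffding's inequality, each row is bad with probability at most $2q\exp(-2\eps^2\Delta/\lambda)$, independently of the other rows. Put $K_0=\lceil q\lambda^2/\eps^2\rceil$. The probability that $K_0$ rows are bad is at most $(2qP)^{K_0}e^{-2q\lambda\Delta}=o(2^{-q\lambda\Delta})$. A union bound completes the proof.
\end{proof}

We fix such a table. We say that a vertex \emph{uses} the colors on its edges. The next lemma colors any graph whose vertices have a constant fraction of spare colors.

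\begin{lemma}\label{lem:slack}
Let the vertices of $H$ have distinct labels, and let $J_v\subseteq\Z_q$ satisfy $d_H(v)\le(1-\nu)|J_v|m$ for every $v$. Then $H$ has a proper edge coloring in which each $v$ uses only colors of $M(v,J_v)$.
\end{lemma}
\begin{proof}
Each $v$ divides its edges into \emph{bundles} of size at most $(1-\nu)m+1$, one for each $j\in J_v$. Let $j_v(e)$ be the index of the bundle that contains $e$. For each bundle of $v$, apply (T2) to the other endpoints $u$ of its edges, with the sets $\{j_u(uv)\}$. The at most $K$ packets that contain an exceptional color are \emph{banned} for this bundle.

A packet is \emph{allowed} for $e=uv$ if it lies in $M(u,\{j_u(e)\})\cap M(v,\{j_v(e)\})$ and is banned for neither bundle of $e$. By (T1), at least $(1-\eps)m/q^2-2K\ge(1-2\eps)m/q^2$ packets are allowed. Spread one unit of weight uniformly over them, obtaining variables $x_{e,p}$. The \emph{load} of a vertex $v$ on a packet $p$ is $\sum_{e\ni v}x_{e,p}$. Only one bundle of $v$ contributes to this load, and by (T2) at most $((1-\nu)m+1)/q+\eps\Delta$ of its edges do. As $\Delta\le2qm$, the load is at most
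\[
q\cdot\frac{1-\nu+3\eps q^2}{1-2\eps}\le(1-\nu/2)q\le q-5.
\]

We round by the method of Beck and Fiala \cite{BF}. Suppose that $F>0$ variables are fractional. At most $F/2$ edges have a fractional variable, and at most $2F/5$ loads contain five or more fractional variables. These sums impose fewer than $F$ linear conditions. We can therefore change the fractional variables, preserving all these sums, until one more variable becomes $0$ or $1$. Repeat this until all variables are integral. A load changes only after at most four of its variables remain fractional, so it grows by at most $4$.

Every edge is now assigned to one allowed packet. The edges assigned to a packet form a graph of maximum degree at most $q-1$, which Vizing's theorem colors with the $q$ colors of the packet.
\end{proof}

\section{Using Up Colors in Rich Graphs}\label{sec:fill}

We now show that, in a rich graph, a vertex can be made to use almost every color of a slice together with a small arbitrary set of further colors. We first find nearly regular subgraphs.

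\begin{lemma}\label{lem:regular}
Let $H$ be $(\gamma,\eta)$-rich, where $0<\eta\le\gamma^3/32$, and let $0<\rho\le\gamma^2/8$. Then $H$ has a spanning subgraph $R$ with all degrees $\rho\Delta\pm\Delta^{2/3}$ such that every $Y\subseteq V(H)$ satisfies
\[
e_R(Y)\ge\tfrac12\rho\gamma|Y|^2-\eta\Delta^2,\qquad e_H(Y)-e_R(Y)\ge\tfrac14\gamma|Y|^2-\eta\Delta^2.
\]
\end{lemma}
\begin{proof}
Put $f(v)=\rho\Delta-\rho d_H(v)/2\in[\rho\Delta/2,\rho\Delta]$. We claim that there are edge weights in $[0,1/2]$ that sum to $f(v)$ at every $v$. Consider the bipartite double cover of $H$, with capacity $1/2$ on each edge, supplies $f$ on one side and demands $f$ on the other. A flow that meets all demands gives the weights, by averaging the two copies of each edge. By the max-flow min-cut theorem, such a flow exists if all $U,W\subseteq V(H)$ satisfy
\[
e(U,W)/2\ge f(I)-f(Z),\qquad\text{where } I=U\cap W,\quad Z=V(H)\setminus(U\cup W).
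\]
Here $e(U,W)$ counts ordered adjacent pairs in $U\times W$.

We may assume $f(I)>f(Z)$, so that $|I|>|Z|/2$. It suffices to show $e(U,W)\ge2\rho\Delta|I|$. If $|Z|\le\gamma\Delta/2$, every vertex of $I$ has at least $\gamma\Delta/2$ neighbors in $U\cup W$, and $e(U,W)\ge\gamma\Delta|I|/2$. Otherwise $|I|>\gamma\Delta/4$, and $e(U,W)\ge2e_H(I)\ge\gamma|I|^2\ge\gamma^2\Delta|I|/4$. Both bounds suffice, which proves the claim.

Add $\rho/2$ to every weight. The weights now lie in $[\rho/2,3/4]$ and sum to $\rho\Delta$ at every vertex. Put each edge in $R$ independently, with probability equal to its weight. By Hoeffding's inequality, with probability $1-o(1)$ all degrees are within $\Delta^{2/3}$ of their means, and all $2^{O(\Delta)}$ numbers $e_R(Y)$ are within $\Delta^{7/4}$ of their means. Such an outcome satisfies the lemma.
\end{proof}

\begin{lemma}\label{lem:fill}
For all $0<\gamma\le1$ and $0<\zeta\le\gamma^2/16$ there is $\eta=\eta(\gamma,\zeta)>0$ such that the following holds whenever $\nu\le\eta$ and $K\ge1/\eta$. Let $H$ be a $(\gamma,\eta)$-rich graph with distinct labels. Let each vertex $v$ have a set $J_v\subseteq\Z_q$ of size $\zeta q$, and a set of colors $A(v)\supseteq M(v,J_v)$ with $|A(v)\setminus M(v,J_v)|\le\eta\Delta$. Assume that
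\begin{itemize}
\item[$(*)$] for every $U\subseteq V(H)$ with $|U|\ge\gamma\Delta/2$, all but at most $K$ colors of $\bigcup_vA(v)$ lie in $A(u)$ for at least $\zeta|U|/2$ vertices $u\in U$.
\end{itemize}
Then $H$ has a proper partial edge coloring in which each $v$ uses only colors of $A(v)$, and uses all but at most $2K$ of them.
\end{lemma}
\begin{proof}
Put $\sigma=\zeta\gamma/4$, $s=\lceil2/(\gamma\sigma)\rceil$ and $\eta=\gamma^2/(60s^4)$. Then $K\ge2s/\sigma$. A color is \emph{missing} at $v$ if it is in $A(v)$ and $v$ does not use it. Let $g(v)$ be the number of colors missing at $v$.

Take $R$ from Lemma~\ref{lem:regular} with $\rho\Delta=(1-2\nu)\zeta qm$, and color it by Lemma~\ref{lem:slack}. Now $g(v)\le2\eta\Delta$ for all $v$. We improve the coloring by three operations, for as long as one of them applies. Each operation concerns a single color $c$.
\begin{enumerate}
\item[(a)] If $c$ is missing at both ends of an uncolored edge, give that edge the color $c$.
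\item[(b)] Suppose that $c$ is missing at $v$, the edge $vx$ is uncolored, the edge $xy$ has color $c$, and $g(v)>2K>g(y)$. Move the color $c$ from $xy$ to $vx$.
\item[(c)] Suppose that $c$ is missing at both ends of a path $u\,x\,y\,y'\,x'\,u'$, the edges $xy$ and $y'x'$ have color $c$, and the other three edges are uncolored. Uncolor these two edges and give the color $c$ to the other three.
\end{enumerate}
The coloring stays proper, and each $v$ keeps using only colors of $A(v)$. Every operation decreases the integer $\sum_v\big(g(v)+\max\{0,g(v)-2K\}\big)$, which is initially at most $4\eta\Delta^2/\gamma$. So the process stops, having colored at most $12\eta\Delta^2/\gamma$ edges outside $R$. By Lemma~\ref{lem:regular}, a set of at least $\Delta/s^2$ vertices spans at least $(\gamma/(4s^4)-\eta)\Delta^2>12\eta\Delta^2/\gamma$ edges outside $R$. Hence, in the final coloring,
\begin{equation}\label{eq:free}
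\text{every set of at least $\Delta/s^2$ vertices spans an uncolored edge.}
\end{equation}

Consider the final coloring. For $c$ missing at $v$, let $X(v,c)$ be the set of vertices $x$ such that $vx$ is an uncolored edge and $c\in A(x)$. Call $c$ \emph{good} for $v$ if $|X(v,c)|\ge\sigma\Delta$. Since $|A(v)|\le\gamma\Delta/2$, every vertex has at least $\gamma\Delta/2$ uncolored edges. By $(*)$, all but at most $K$ of its missing colors are good. As (a) does not apply, every vertex of $X(v,c)$ has an edge of color $c$. Let $Y(v,c)$ be the set of the other endpoints of these edges. It has the same size as $X(v,c)$.

Suppose that $g(v)>2K$ for some $v$, and let $c_0$ be good for $v$. As (b) does not apply, each of the at least $\sigma\Delta$ vertices $y\in Y(v,c_0)$ has $g(y)\ge2K$, and so has at least $K$ good colors. There are at most $2\Delta$ colors, so some color $c$ is good for at least $\sigma K/2\ge s$ vertices. By Lemma~\ref{lem:overlap}, two of these vertices, $u$ and $u'$, satisfy $|Y(u,c)\cap Y(u',c)|\ge\Delta/s^2$. By \eqref{eq:free}, this intersection spans an uncolored edge $yy'$.

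Let $xy$ and $x'y'$ be the edges of color $c$ at $y$ and $y'$. They are disjoint, since $yy'$ is uncolored, and they avoid $u$ and $u'$, where $c$ is missing. Moreover $x\in X(u,c)$ and $x'\in X(u',c)$. So (c) applies, a contradiction.
\end{proof}

\section{Edge Coloring in Graphs of Bounded Neighborhood Independence}\label{sec:main}

Let $k$ and $\gamma$ be given by Lemma~\ref{lem:cores}. We choose the remaining constants from right to left in
\[
\frac1{\Delta_0}\ll\frac1K\ll\eps\ll\frac1q\ll\nu\ll\zeta_2\ll\rho\ll\gamma_2\ll\theta\ll\frac1\lambda\ll\eta_0\ll\eta_1\ll\zeta_1\ll\gamma,\frac1k,
\]
each sufficiently small in terms of $\beta$ and all constants to its right. We take $K$, $\lambda$, $1/\eta_1$, $1/\zeta_1$ and $1/\zeta_2$ to be integers. We put $a=8/\eta_1$ and take $q$ divisible by $a^2$, $1/\zeta_1$ and $1/\zeta_2$. Let $\kappa=\kappa(\beta,\eta_0)$ and $t=k\lceil\lambda/\theta\rceil$. Assume for now that $\Delta\ge\Delta_0$.

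\paragraph{The palette.}
Let $P$ be the least multiple of $q^2$ that is at least $\Delta+5kK$. We set aside $t$ disjoint \emph{blocks} $B_{\tau,p}$, for $\tau\in[\lceil\lambda/\theta\rceil]$ and $p\in[k]$. Each consists of $\lfloor\rho\Delta/q^2\rfloor$ rows, and we write $b$ for its number of colors. All other rows are main. Since $t\rho\le\theta$, we have $qm\ge(1-\theta)\Delta$.

\paragraph{The edges and the labels.}
We compute the $(\gamma,\eps)$-rich cores of Lemma~\ref{lem:cores}. We also compute the clusters of Lemma~\ref{lem:cover} with $\eta=\eta_0$; in this section the word cluster refers only to these. Every edge outside the cores is assigned to a cluster containing both its endpoints, if there is one. Let $F_Q$ be the graph of edges assigned to $Q$. The remaining edges form a graph $F_\circ$ of maximum degree at most $\eta_0\Delta$.

Every vertex is in at most $k+\kappa$ cores and clusters, each of size at most $\max\{\kappa,1/\gamma\}\Delta$. By Theorem~\ref{thm:labels} and the choice of $\lambda$, we can compute labels $\varphi(v)\in[\lambda\Delta]$ that are distinct inside every core and every cluster. Put
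\[
\tau(v)=\lceil\varphi(v)/(\theta\Delta)\rceil,\qquad B^*(v)=\bigcup_{p\in[k]}B_{\tau(v),p}.
\]
At most $2\theta\Delta$ labels have the same value of $\tau$. Therefore
\begin{equation}\label{eq:few}
\text{in any core, each color lies in $B^*(v)$ for at most $2\theta\Delta$ vertices $v$.}
\end{equation}
Each vertex $v$ numbers its cores, and puts $B_H(v)=B_{\tau(v),p}$ if $H$ is its $p$-th core.

\paragraph{Dividing the colors.}
Let $J_\circ=\{j\in\Z_q:(j\bmod a^2)<a\text{ or }a\mid j\}$. Then $|J_\circ|\le2q/a=\eta_1q/4$. Each vertex $v$ chooses pairwise disjoint subsets of $\Z_q\setminus J_\circ$, one for each of its clusters $Q$ and cores $H$, of sizes
\begin{equation}\label{eq:sizes}
|J_Q(v)|=\lceil(1+\eta_1/4)\,q\,d_{F_Q}(v)/\Delta\rceil,\qquad |J_H(v)|=\lceil q\,d_H(v)/\Delta\rceil-\eta_1q.
\end{equation}
Note that $|J_H(v)|\ge\gamma q/2$. We first color $F_\circ$ and the graphs $F_Q$ from their slices. Then $v$ forms pairwise disjoint lists $L_H(v)$ of colors that it has not yet used, such that
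\begin{equation}\label{eq:list}
L_H(v)\supseteq B_H(v)\cup\big(S(v,J_H(v))\setminus B^*(v)\big),\qquad|L_H(v)|=d_H(v)+5K.
\end{equation}
In this way the cores inherit the colors left over by the other edges. Finally, each core is colored from these lists. Algorithm~\ref{alg} summarizes the procedure, and the next two lemmas show that all its steps can be carried out.

\begin{algorithm}[H]
\caption{Edge Coloring with $\Delta+O(1)$ Colors}\label{alg}
\begin{algorithmic}[1]
\State Compute the cores, the clusters, and the graphs $F_Q$ and $F_\circ$.
\State Compute the labels $\varphi$.
\State Each vertex $v$ chooses the sets in \eqref{eq:sizes}.
\State Color $F_\circ$ so that each $v$ uses only colors of $M(v,J_\circ)$.
\State The leader of each cluster $Q$ colors $F_Q$ so that each $v$ uses only colors of $M(v,J_Q(v))$.
\State Each vertex $v$ forms the lists in \eqref{eq:list}.
\State The leader of each core $H$ colors $H$ so that each $v$ uses only colors of $L_H(v)$.
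\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:steps}
Steps 3--6 can be carried out in $O(\log^*n)$ rounds.
\end{lemma}
\begin{proof}
\emph{Step 3.} If $v$ is in a core, the sizes of its sets, including $J_\circ$, sum to at most
\[
\eta_1q/4+(1+\eta_1/4)q+k+\kappa-\eta_1q\le q.
\]
Otherwise $d_G(v)<\Delta/2$, and the sum is at most $\eta_1q/4+(1+\eta_1/4)q/2+\kappa\le q$.

\emph{Step 4.} For every $z\in\Z_q$, the set $J_\circ\cap(J_\circ+z)$ contains the $q/a^2$ elements $j$ with $(j\bmod a^2)<a$ and $j\equiv z\pmod a$. Hence $M(u,J_\circ)$ and $M(v,J_\circ)$ share at least $q^2/a^2$ colors in each main row, for all $u$ and $v$. By Corollary~\ref{cor:linear}, we can partition $F_\circ$ into at most $\lambda_2\lceil\eta_0\Delta\rceil$ matchings. Distribute them evenly among the main rows. There are at least $\Delta/(2q^2)$ main rows, so each receives at most $5\lambda_2\eta_0q^2$ matchings. The matchings of a row are colored greedily, one after another, with colors of that row. This succeeds because $10\lambda_2\eta_0q^2<q^2/a^2$. All rows work in parallel, so the greedy coloring takes $O(1)$ rounds.

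\emph{Step 5.} We have $(1-\nu)|J_Q(v)|m\ge(1-\nu)(1+\eta_1/4)(1-\theta)d_{F_Q}(v)\ge d_{F_Q}(v)$, so Lemma~\ref{lem:slack} applies.

\emph{Step 6.} The sets that the lists must contain are pairwise disjoint, and $v$ has used none of their colors. The set for $H$ has size at most $\rho\Delta+(d_H(v)/\Delta+1/q-\eta_1)P\le d_H(v)$. Since $P\ge d_G(v)+5kK$, the vertex has at least $\sum_H(d_H(v)+5K)$ unused colors. It can therefore complete the lists arbitrarily.
\end{proof}

\begin{lemma}\label{lem:core}
Every core $H$ has a proper edge coloring in which each $v$ uses only colors of $L_H(v)$.
\end{lemma}
\begin{proof}
We omit the subscript $H$. The \emph{type} of $v$ is its block $B(v)$. There are at most $t$ types. The coloring is constructed in six stages.

\medskip\noindent\emph{Stage 1: reserving edges inside the types.}
Consider the subgraph of edges whose endpoints have the same type. Repeatedly delete from it a vertex of degree less than $\gamma_2\Delta$. Let $X$ be the set of deleted vertices, and let $H'$ be the remaining graph on $V'=V(H)\setminus X$.

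The deleted vertices of one type span at most $\gamma_2\Delta^2/\gamma$ edges of $H$. By richness, there are at most $\Delta\sqrt{(\gamma_2/\gamma+\eps)/\gamma}$ of them. Summing over the types gives $|X|\le\theta\Delta$. Splitting any $Y\subseteq V'$ by type and using convexity gives $e_{H'}(Y)\ge\gamma|Y|^2/t-t\eps\Delta^2$. So $H'$ is $(\gamma_2,t\eps)$-rich.

The number $b+\zeta_2qm+3\nu\Delta$ lies between $\rho\Delta$ and $2\rho\Delta$. By Lemma~\ref{lem:regular}, $H'$ has a $(\rho\gamma_2/2,t\eps)$-rich spanning subgraph $R$ with
\begin{equation}\label{eq:R}
d_R(v)=b+\zeta_2qm+3\nu\Delta\pm\Delta^{2/3}\qquad\text{for all }v\in V'.
\end{equation}
The edges of $R$ stay uncolored until Stage 5. For $v\in V'$, partition $J(v)$ into sets $J^0_v,J^1_v,J^2_v$ of sizes $\eta_1q,\zeta_1q,\zeta_2q$ and a remainder $J^3_v$. Write $S^i(v)=S(v,J^i_v)$ and $M^i(v)=M(v,J^i_v)$.

\medskip\noindent\emph{Stage 2: the edges that meet $X$.}
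By (T1), any two lists share at least $\gamma^2\Delta/8>2|X|$ colors. So the edges inside $X$ can be colored greedily.

We then process the vertices $x\in X$ one at a time, and color the set $E_x$ of all edges between $x$ and $V'$. Call a color \emph{admissible} for $xu\in E_x$ if it lies in $L(x)$ and in $S^0(u)\setminus B^*(u)$, and neither $x$ nor $u$ uses it yet. We verify Hall's condition for giving distinct admissible colors to the edges of $E_x$.

So far $x$ and $u$ each use at most $|X|$ colors in $H$. By (T1), every edge of $E_x$ has at least
\[
(1-\eps)(\gamma/2)\eta_1qm-2\theta\Delta\ge\gamma\eta_1\Delta/4
\]
admissible colors. This settles all sets of at most $\gamma\eta_1\Delta/4$ edges. Consider a larger set, and let $U$ be its set of endpoints in $V'$. By (T2), all but $K$ colors $c$ lie in $S^0(u)$ for at least $\eta_1|U|-\eps\Delta>3\theta\Delta$ vertices $u\in U$. By \eqref{eq:few}, at most $2\theta\Delta$ of these have $c\in B^*(u)$. At most $\theta\Delta$ of them use $c$, because every colored edge meets $X$. Hence all but $K$ of the unused colors of $L(x)$ are admissible for some edge of the set. There are $|E_x|+5K$ unused colors in $L(x)$, so Hall's condition holds.

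\medskip\noindent\emph{Stage 3: using up the arbitrary part of the lists.}
Let $H_1$ be $H[V']$ without the edges of $R$. Since $|X|\le\theta\Delta$ and $R$ has maximum degree at most $3\rho\Delta$, the graph $H_1$ is $(\gamma/2,\theta)$-rich. Let $A(v)$ consist of the unused colors of $L(v)$ outside $M^2(v)\cup M^3(v)\cup B(v)$. Then $A(v)\supseteq S^1(v)\setminus B^*(v)\supseteq M^1(v)$, and
\begin{align*}
|A(v)\setminus M^1(v)|&\le|L(v)|-(|J(v)|-\eta_1q)m\\
&\le d(v)+5K-(d(v)/\Delta-2\eta_1)(1-\theta)\Delta\le3\eta_1\Delta.
\end{align*}
Let $U\subseteq V'$ have size at least $\gamma\Delta/4$. By (T2) and \eqref{eq:few}, all but $K$ colors lie in $A(u)$ for at least $\zeta_1|U|-\eps\Delta-2\theta\Delta\ge\zeta_1|U|/2$ vertices $u\in U$. This is condition $(*)$. As $\theta\le3\eta_1\le\eta(\gamma/2,\zeta_1)$, we can apply Lemma~\ref{lem:fill} to $H_1$ with the sets $J^1_v$.

After this stage, the unused colors of $L(v)$ are all colors of $M^2(v)\cup M^3(v)\cup B(v)$ and at most $2K$ others.

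\medskip\noindent\emph{Stage 4: the remaining edges outside $R$.}
By \eqref{eq:list}, at all times
\begin{equation}\label{eq:count}
\#\{\text{uncolored edges of $H$ at }v\}=\#\{\text{unused colors of }L(v)\}-5K.
\end{equation}
Let $H_2$ be the graph of uncolored edges of $H_1$. Since $|M^2(v)|=\zeta_2qm$, subtracting \eqref{eq:R} from \eqref{eq:count} gives
\[
d_{H_2}(v)=|M^3(v)|-3\nu\Delta\pm2\Delta^{2/3}.
\]
This is at most $(1-\nu)|M^3(v)|$, because $|M^3(v)|\le2\Delta$. So Lemma~\ref{lem:slack} colors all of $H_2$ from the sets $M^3(v)$. At most $4\nu\Delta$ colors of $M^3(v)$ remain unused at each $v$.

\medskip\noindent\emph{Stage 5: using up the slack.}
Now let $A(v)$ consist of $M^2(v)$ and the unused colors of $M^3(v)$. All these colors are main. By (T2), for $U\subseteq V'$ with $|U|\ge\rho\gamma_2\Delta/4$, all but $K$ main colors lie in $M^2(u)$ for at least $\zeta_2|U|-\eps\Delta\ge\zeta_2|U|/2$ vertices $u\in U$. So $(*)$ holds again. As $t\eps\le4\nu\le\eta(\rho\gamma_2/2,\zeta_2)$, we can apply Lemma~\ref{lem:fill} to $R$ with the sets $J^2_v$.

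After this stage, the unused colors of $L(v)$ are all colors of $B(v)$ and at most $4K$ others.

\medskip\noindent\emph{Stage 6: Vizing's theorem.}
By \eqref{eq:count}, each vertex has at most $b-K\le b-1$ uncolored edges. These edges belong to $R$, so each of them joins two vertices of the same type. For every type, Vizing's theorem colors its uncolored edges with the $b$ colors of its block. This completes the coloring of $H$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $\beta$ there is a constant $C_\beta$ and a deterministic $\LOCAL$ algorithm that properly edge-colors every $n$-vertex graph of neighborhood independence at most $\beta$ and maximum degree at most $\Delta$ with $\Delta+C_\beta$ colors in $O(\log^*n)$ rounds. The hidden constant depends only on $\beta$.
\end{theorem}
\begin{proof}
If $\Delta<\Delta_0$, the algorithm of \cite{PR} uses $2\Delta-1<\Delta+\Delta_0$ colors and $O(\Delta_0+\log^*n)$ rounds. Otherwise we run Algorithm~\ref{alg}, which succeeds by Lemmas~\ref{lem:steps} and~\ref{lem:core}. The cores, the graphs $F_Q$ and the graph $F_\circ$ partition $E$. Each is colored properly, and a vertex uses disjoint sets of colors in them. So the coloring of $G$ is proper, and it has at most $P<\Delta+5kK+q^2$ colors.

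Steps 1--6 take $O(\log^*n)$ rounds. Step 7 takes $O(1)$ rounds, since a leader can collect its core with the lists and find the coloring by exhaustive search. All constants depend only on $\beta$, and we take $C_\beta=\max\{\Delta_0,5kK+q^2\}$.
\end{proof}

In backup placement with $j$ copies \cite{HKPR}, every vertex selects $j$ distinct neighbors. The load of a vertex is the number of vertices that select it, so the average load is $j$.

\begin{corollary}
In $\Delta$-regular graphs of constant neighborhood independence $\beta$, for every $j\le\Delta$, a backup placement with $j$ copies and maximum load at most $j+C_\beta$ can be computed in $O(\log^*n)$ deterministic $\LOCAL$ rounds.
\end{corollary}
\begin{proof}
Number the colors $1,\dots,\Delta+C_\beta$, and let each vertex select along its $j$ edges of smallest color. A vertex fails to use only $C_\beta$ colors, so all selected edges have color at most $j+C_\beta$. At most $j+C_\beta$ such edges meet any vertex.
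\end{proof}

Bernshteyn \cite[Theorem 2.10]{Ber23} proved the following transfer principle, which we quote in the form of \cite[Theorem 2.1]{BD2}. Suppose that a deterministic $o(\log n)$-round $\LOCAL$ algorithm edge-colors all graphs of a class with a fixed number $p$ of colors. Then every Borel graph of finite maximum degree whose finite induced subgraphs lie in that class has a Borel proper edge coloring with $p$ colors. The hypotheses of Theorem~\ref{thm:main} pass to induced subgraphs, so we obtain the next statement.

\begin{corollary}
Every Borel graph of finite maximum degree $\Delta$ and neighborhood independence at most $\beta$ has Borel chromatic index at most $\Delta+C_\beta$.
\end{corollary}

\section{Lower Bounds}

Two known lower bounds limit how far Theorem~\ref{thm:main} can be improved.

First, the running time is optimal as a function of $n$. Fix $\Delta\ge2$. The disjoint union of a long cycle and $K_{\Delta+1}$ has neighborhood independence $2$. Edge-coloring it with $\Delta+O(1)$ colors requires coloring the edges of the cycle with constantly many colors, which takes $\Omega(\log^*n)$ rounds \cite{Lin}.

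Second, an additive term that is valid for all $\Delta$ must grow with $\beta$. A tree of maximum degree $\Delta=\beta\ge3$ has neighborhood independence $\beta$. Edge-coloring such trees deterministically with $\Delta+\beta-2=2\Delta-2$ colors takes $\Omega(\log_\beta n)$ rounds \cite{CHLPU}. Hence $C_\beta\ge\beta-1$.

The second argument uses graphs whose degree equals $\beta$. It remains open whether $\Delta+1$ colors can be achieved in $O(\log^*n)$ rounds when $\Delta$ is sufficiently large in terms of $\beta$.

\begin{thebibliography}{99}\small
\bibitem{BBKO} A.~Balliu, S.~Brandt, F.~Kuhn, D.~Olivetti. Distributed edge coloring in time polylogarithmic in $\Delta$. PODC 2022.
\bibitem{BKLO} B.~Barber, D.~K\"uhn, A.~Lo, D.~Osthus. Edge-decompositions of graphs with high minimum degree. \emph{Adv. Math.} 288, 2016.
\bibitem{BEM} L.~Barenboim, M.~Elkin, T.~Maimon. Deterministic distributed $(\Delta+o(\Delta))$-edge-coloring, and vertex-coloring of graphs with bounded diversity. PODC 2017.
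\bibitem{BO} L.~Barenboim, G.~Oren. Fast distributed backup placement in sparse and dense networks. arXiv:1902.08819, 2019.
\bibitem{BF} J.~Beck, T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.} 3, 1981.
\bibitem{Ber22} A.~Bernshteyn. A fast distributed algorithm for $(\Delta+1)$-edge-coloring. \emph{J. Combin. Theory Ser. B} 152, 2022.
\bibitem{Ber23} A.~Bernshteyn. Distributed algorithms, the Lov\'asz Local Lemma, and descriptive combinatorics. \emph{Invent. Math.} 233, 2023.
\bibitem{BD1} A.~Bernshteyn, A.~Dhawan. Fast algorithms for Vizing's theorem on bounded degree graphs. arXiv:2303.05408, 2023.
\bibitem{BD2} A.~Bernshteyn, A.~Dhawan. Borel Vizing's theorem for graphs of subexponential growth. arXiv:2307.00095, 2023.
\bibitem{BBN} Y.~Bourreau, S.~Brandt, A.~Narayanan. Fast distributed $(\Delta+1)$-edge coloring in bipartite graphs. arXiv:2610.22690, 2026.
\bibitem{BNN} S.~Brandt, A.~Narayanan, A.~Nolin. A fast deterministic algorithm for $(\Delta+1)$-edge coloring in CONGEST. arXiv:2608.19184, 2026.
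\bibitem{CHLPU} Y.-J.~Chang, Q.~He, W.~Li, S.~Pettie, J.~Uitto. The complexity of distributed edge coloring with small palettes. SODA 2018.
\bibitem{Chr} A.~B.~G.~Christiansen. The power of multi-step Vizing chains. STOC 2023.
\bibitem{EPS} M.~Elkin, S.~Pettie, H.-H.~Su. $(2\Delta-1)$-edge-coloring is much easier than maximal matching in the distributed setting. SODA 2015.
\bibitem{FS} J.~Fox, B.~Sudakov. Dependent random choice. \emph{Random Structures Algorithms} 38, 2011.
\bibitem{FK} M.~Fuchs, F.~Kuhn. Distributed $(\Delta+1)$-coloring in $O(\sqrt\Delta+\log^*n)$ rounds. arXiv:2610.16575, 2026.
\bibitem{HKPR} M.~M.~Halld\'orsson, S.~K\"ohler, B.~Patt-Shamir, D.~Rawitz. Distributed backup placement in networks. SPAA 2015.
\bibitem{Lin} N.~Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.} 21, 1992.
\bibitem{Marks} A.~S.~Marks. A determinacy approach to Borel combinatorics. \emph{J. Amer. Math. Soc.} 29, 2016.
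\bibitem{PR} A.~Panconesi, R.~Rizzi. Some simple distributed algorithms for sparse networks. \emph{Distrib. Comput.} 14, 2001.
\bibitem{PeR} L.~Perkovi\'c, B.~Reed. Edge coloring regular graphs of high degree. \emph{Discrete Math.} 165/166, 1997.
\bibitem{SW} J.~Schneider, R.~Wattenhofer. An optimal maximal independent set algorithm for bounded-independence graphs. \emph{Distrib. Comput.} 22, 2010.
\bibitem{UW} E.~Upfal, A.~Wigderson. How to share memory in a distributed system. \emph{J. ACM} 34, 1987.
\bibitem{Viz} V.~G.~Vizing. On an estimate of the chromatic class of a $p$-graph. \emph{Diskret. Analiz} 3, 1964.
\end{thebibliography}
\end{document}
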